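# A regret–violation–communication trade-off for deterministic distributed online constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many broadcasts are needed for distributed online convex optimization over a Euclidean ball with private time-varying inequality constraints. Consider any deterministic algorithm whose agents observe values and subgradients at their own decisions, with arbitrary triggering rules and messages. If it guarantees static network regret $R$ and network cumulative constraint violation $V$ with $K\ge1$ broadcasts in $T$ iterations, then $R\max\{R,V\}K=\Omega(T^2)$, already in dimension one. We refine this bound to account for smoothness and for a path-length budget $P$. A periodic algorithm matches the refined bound, up to network-dependent constants, whenever $V$ exceeds a constant times $T\sqrt{(1+P)\log T/K}$. In particular, $\mathcal O(\sqrt T)$ static regret with $\mathcal O(T^{3/4})$ violation takes $\Theta(T^{3/4})$ broadcasts for smooth losses and $\Theta(T)$ for nonsmooth losses. In high dimension, the corresponding dynamic guarantee takes $\Theta(T)$ broadcasts even for smooth losses.

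**Keywords:** communication complexity, cumulative constraint violation, event-triggered communication, lower bounds, online convex optimization

## 1. Introduction

In distributed online convex optimization, agents repeatedly make decisions that are judged by functions revealed privately, and only afterwards, across a network. Most algorithms communicate at every iteration. Event-triggered algorithms try to avoid this by transmitting only when a local test calls for it [3].

For time-varying inequality constraints, Zhang et al. [1] add such a test to the primal–dual algorithm of [2]. With suitable parameters they retain $\mathcal O(\sqrt T(1+P_T))$ dynamic network regret and $\mathcal O(T^{3/4})$ network cumulative constraint violation, where $P_T$ is the path-length of the benchmark. Their simulations show fewer transmissions, but the number of triggers is not bounded.

Smaller violation is possible when communication is free. Static regret and violation of order $\sqrt T$, up to logarithms, are obtained in [4] for a single learner and in [6] for a distributed model with coupled decisions. See [5] for dynamic benchmarks and [7] for randomized triggering in the coupled model.

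The closest lower bound is due to Wan et al. [8]. Given $K$ communication times, they force regret $\Omega(T/\sqrt K)$ on one agent. Related bounds are known for learners that switch rarely [9, 10] and for compressed messages [11]. These results do not settle the question for [1], whose regret is averaged over the agents. An informed agent can offset the loss of an uninformed one, and we show that the rate $T/\sqrt K$ can then be beaten. At the other extreme, if each decision is charged only to its owner's loss, communication is unnecessary [12].

The offsetting requires the agents to disagree, and disagreeing agents may violate each other's constraints. In this paper we determine the resulting trade-off for deterministic algorithms on a ball. We make the following contributions.

- Theorem 1 bounds the network regret from below in terms of the broadcast budget, the violation budget, the smoothness and the path-length. It holds in every dimension under the feedback used in [1], and in high dimension even if whole functions are revealed. We know of no earlier lower bound that couples regret, violation and communication. Theorem 2 shows that, in high dimension, too small a violation budget forces linear regret.

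- Theorem 3 and Corollary 1 show that a periodic algorithm matches Theorem 1 once the violation budget exceeds the threshold of Theorem 2 by a factor of order $\sqrt{\log T}$. Corollary 2 then gives the exact order of the number of broadcasts behind the above guarantee of [1].

- Theorem 4 shows that Theorem 1 needs a hypothesis on the feedback or the dimension. If whole functions can be observed and transmitted and the dimension is fixed, then $\mathcal O(\sqrt T)$ broadcasts give static regret and violation of order $\sqrt T$, up to logarithms.

Section 2 states the problem, and Section 3 gives the algorithm and the metrics. Section 4 contains the results, Section 5 an example, and Section 6 the conclusions. Proofs are collected in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm is Euclidean, $x^{(j)}$ is the $j$th coordinate of $x$, and $e_1$ is the first unit vector. The projection onto a set $\mathbb K$ is $\mathcal P_{\mathbb K}$, the componentwise positive part is $[\cdot]_+$, and $\partial f(x)$ is a subgradient.

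## 2. Problem formulation and motivation

There are $n\ge2$ agents and a known horizon $T\ge 2$. At iteration $t$, agent $i$ has a loss $f_{i,t}:\mathbb X\to\mathbb R$ and a constraint function $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$. Put
$$f_t=\frac1n\sum_{i=1}^nf_{i,t},\qquad g_t=\mathrm{col}(g_{1,t},\dots,g_{n,t}),\qquad c_{i,t}=\|[g_{i,t}]_+\|.$$

**Assumption 1.**

(i) $\mathbb X$ is the closed unit ball of $\mathbb R^p$.

(ii) Each $f_{i,t}$ and each component of $g_{i,t}$ is convex. The maps $f_{i,t}$ and $g_{i,t}$ are $1$-Lipschitz, with $\|\partial f_{i,t}\|\le1$ and $\|\partial g_{i,t}\|\le1$.

(iii) For a given $L\in[1,\infty]$, each $f_{i,t}$ has an $L$-Lipschitz gradient. The value $L=\infty$ imposes no condition.

(iv) Some point of $\mathbb X$ satisfies $g_t\le0$ for all $t$.

An *instance* is a family of functions satisfying Assumption 1. With $L=\infty$, this is the setting of [1] on a ball, after scaling.

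**Assumption 2.** The directed communication graphs $\mathcal G_t$ have a strongly connected union over any $B$ consecutive iterations.

Iteration $t$ has three steps. First, each agent decides from its own history whether to broadcast and what to send, and its out-neighbors in $\mathcal G_t$ receive the message. Second, agent $i$ selects $x_{i,t}\in\mathbb X$. Third, it receives feedback of one of two types.

- *Gradient feedback* consists of the values and subgradients of $f_{i,t}$ and $[g_{i,t}]_+$ at $x_{i,t}$. This includes everything observed in [1]. It determines the value of the convex function $c_{i,t}$ at $x_{i,t}$ and a subgradient of norm at most $1$.
- *Function feedback* consists of the whole functions $f_{i,t}$ and $g_{i,t}$.

**Throughout, algorithms are deterministic.** They may use the agents' indices and all problem parameters. Triggering rules and message lengths are unrestricted, and silence may carry information. Our lower bounds hold for every graph sequence, including the complete graph. They therefore limit what any deterministic redesign of the trigger, the messages or the update in [1] can achieve.

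## 3. Distributed online algorithm with periodic communication

### 3.1. Algorithm description

Let $D=n(n-1)B$. In $D$ iterations, every agent can deliver one report to all the others. For $j=1,\dots,n$ in turn, all agents holding report $j$ broadcast it for $(n-1)B$ iterations. By Assumption 2, each $B$ iterations add a holder until everyone has it. This *relay* uses at most $nD$ broadcasts.

Divide the horizon into consecutive blocks $\mathcal T_1,\dots,\mathcal T_N$ of length $H$, the last possibly shorter. Decisions are produced by the smooth map
$$\pi(u)=\begin{cases}\tfrac12(3-\|u\|^2)\,u,&\|u\|\le1,\\ u/\|u\|,&\|u\|>1.\end{cases}$$

**Algorithm 1.**

*Input:* an integer $H\in[D,T]$, a step-size $\alpha\in(0,1/H]$, and a level $A\in(0,\infty]$.

*Initialize:* $(z_b,\alpha_b,q_b)=(0,\alpha,0)$ for $b=1,2$.

For each block $b$, agent $i$ does the following.

1. Set $u_i=z_b$. For $t\in\mathcal T_b$, select $x_{i,t}=\pi(u_i)$ and then update $u_i\leftarrow u_i-\alpha_b\partial f_{i,t}(x_{i,t})$.
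2. Form a report consisting of the final value $w_{i,b}$ of $u_i$ and the affine function
$$\ell_{i,b}(x)=\frac1H\sum_{t\in\mathcal T_b}\big(c_{i,t}(x_{i,t})+\langle\partial c_{i,t}(x_{i,t}),x-x_{i,t}\rangle\big).$$
3. If $b\le N-2$, relay the reports during block $b+1$. With $w_b$ and $\ell_b$ denoting their averages over the agents, set
$$a_b=[\ell_b(\pi(w_b))]_+,\qquad z_{b+2}=\mathcal P_{\mathbb X}\big(w_b-\tfrac23a_b\nabla\ell_b\big),$$
$$(\alpha_{b+2},q_{b+2})=\begin{cases}(\alpha_b,\;q_b+a_b^2),&q_b+a_b^2<A,\\(\alpha_b/2,\;0),&\text{otherwise.}\end{cases}$$

For the analysis, the quantities in step 3 are also defined for the last two blocks. The algorithm uses gradient feedback, and each message holds $2p+1$ real numbers.

Several ingredients are borrowed. Averaging local states before mapping them to $\mathbb X$ follows federated dual averaging [14]. The constraint correction is a Polyak-type feasibility step [15]. Separating odd and even blocks is the usual treatment of delay [16]. Halving the step-size plays the role of the growing constraint weight in [4].

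### 3.2. Performance metrics

A *benchmark* is a sequence $y_1,\dots,y_T\in\mathbb X$ with $g_t(y_t)\le0$. Its path-length is $P_T=\sum_{t<T}\|y_{t+1}-y_t\|$. Following [1, 2], let
$$\text{Net-Reg}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(y_t)\big),\qquad \text{Net-CCV}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$
For a given algorithm, $\mathcal R(P)$ is the supremum of Net-Reg over all instances and all benchmarks with $P_T\le P$. Thus $\mathcal R(0)$ is its worst static regret. A *$(K,V)$-algorithm* makes at most $K$ broadcasts in total and has $\text{Net-CCV}\le V$ on every instance.

## 4. Performance analysis

Let $P\ge0$ and $V>0$, and let $K$ be an integer with $1+P\le K\le T$. Define
$$k=\frac K{1+P},\qquad \rho=\sqrt{T(1+P)}+\min\left\{\frac T{\sqrt k},\ \frac{T^2}{kV}+\frac{L^{1/3}T}{k^{2/3}}\right\}.\tag{1}$$
We begin with the main lower bound.

**Theorem 1.** *Suppose Assumption 1 holds, and either (a) the agents have gradient feedback and $p\ge1$, or (b) they have function feedback and $p\ge k$. Then every deterministic $(K,V)$-algorithm satisfies*
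$$\mathcal R(P)\ge c\rho,$$
*where $c>0$ is an absolute constant.*

**Remark 1.** For $P=0$ and $R=\mathcal R(0)$, Theorem 1 gives $R\max\{R,V\}K=\Omega(T^2)$. Without communication, an agent cannot tell whether a drift in its own loss is present in the global loss or is canceled by another agent. If it ignores the drift, it incurs regret in the first case. If it follows the drift, it incurs violation and a curvature cost in the second.

**Remark 2.** The proof of (a) uses affine constraints, and the proof of (b) uses one fixed constraint that can be announced in advance. A term of order $K^{-2/3}$ is known to be tight for the particular method of local stochastic gradient descent on heterogeneous data [13]. In the present problem, this exponent constrains every deterministic algorithm.

In high dimension, the violation budget cannot be much smaller than $T/\sqrt k$.

**Theorem 2.** *Suppose Assumption 1 holds and $p\ge62k$. Under either type of feedback, every deterministic $(K,V)$-algorithm satisfies*
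$$\mathcal R(P)\ge T/5-21V\sqrt k.$$

We next turn to upper bounds.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and put $\delta=\alpha H$. Algorithm 1 makes at most $nDT/H$ broadcasts. If $A=36(1+P)$, then*
$$\mathcal R(P)\le\frac{8(1+P)}\alpha+\alpha T+8T\min\{L\delta^2,\delta\},\tag{2}$$
$$\text{Net-CCV}\le13n\sqrt{(1+P)TH\log_2(2T)}+6n\delta T.\tag{3}$$
*If $A=\infty$, then (2) holds for all $P\ge0$ simultaneously, and*
$$\text{Net-CCV}\le5n\sqrt{TH}+11nT\sqrt\delta.\tag{4}$$

**Corollary 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $n$ and $B$, with the following property. If $V\ge CT\sqrt{\log_2(2T)/k}$, then in every dimension the infimum of $\mathcal R(P)$ over deterministic $(K,V)$-algorithms with gradient feedback lies between $c\rho$ and $C\rho$.*

**Remark 3.** In this range, event triggering improves the worst-case regret of periodic communication by at most a factor depending on the network. It may still save much more on particular instances.

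In the next statement, $n$, $B$, $L$ and the exponents are fixed, $T\to\infty$, and implied constants do not depend on $p$.

**Corollary 2.** *Under Assumptions 1 and 2, consider deterministic algorithms with gradient feedback. Let $1/2\le r<v\le1$, and put*
$$\kappa=\begin{cases}\max\{2-r-v,\ \tfrac32(1-r)\},&L<\infty,\\ 2-2r,&L=\infty.\end{cases}$$

*(i) In every dimension, $\Theta(T^\kappa)$ broadcasts are necessary and sufficient to guarantee $\mathcal O(T^r)$ static network regret and $\text{Net-CCV}=\mathcal O(T^v)$.*

*(ii) Suppose also that $r+2v\ge2$ and $p\ge T$. Then $\Theta(T^{\max\{\kappa,\,3-r-2v\}})$ broadcasts are necessary and sufficient to guarantee $\text{Net-Reg}=\mathcal O(T^r(1+P_T))$ for all benchmarks and $\text{Net-CCV}=\mathcal O(T^v)$.*

Finally, the conclusion of Theorem 1 can fail when neither (a) nor (b) holds.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $L=\infty$, the agents have function feedback, and messages may contain whole functions. There is a deterministic algorithm with at most $nD\sqrt T$ broadcasts such that*
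$$\mathcal R(0)=\mathcal O(p\sqrt T\log T),\qquad \text{Net-CCV}=\mathcal O(p\sqrt T\log^2T),$$
*where the constants depend only on $n$ and $B$.*

**Remark 4.** For fixed $p$ and $L=\infty$, the same regret under gradient feedback requires $\Omega(T/\log^2T)$ broadcasts by Theorem 1, however long the messages are.

## 5. Example

Take $r=1/2$, the best regret exponent in [1]. Corollary 2 gives the following orders for the least worst-case number of broadcasts. The smooth column covers least-squares losses with bounded data.

| Network regret | Net-CCV | Smooth losses | Nonsmooth losses |
|---|---|---|---|
| static, $\sqrt T$ | $T^{2/3}$ | $T^{5/6}$ | $T$ |
| static, $\sqrt T$ | $T^{3/4}$ | $T^{3/4}$ | $T$ |
| static, $\sqrt T$ | unrestricted | $T^{3/4}$ | $T$ |
| dynamic, $\sqrt T(1+P_T)$, with $p\ge T$ | $T^{3/4}$ | $T$ | $T$ |
| dynamic, $\sqrt T(1+P_T)$, with $p\ge T$ | $T^{7/8}$ | $T^{3/4}$ | $T$ |

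The second and fourth rows are the static and dynamic guarantees of [1]. For smooth losses and static regret, its violation exponent $3/4$ is exactly the corner of the trade-off. A larger exponent saves no communication, and every smaller one costs a polynomial factor. For the nonsmooth losses allowed in [1], no deterministic algorithm with the same feedback keeps $\mathcal O(\sqrt T)$ regret with $o(T)$ broadcasts.

## 6. Conclusions

For deterministic algorithms with gradient feedback on a ball, we determined the minimax network regret under joint budgets on broadcasts and violation, provided the violation budget is as large as Corollary 1 requires. For smaller budgets, a window of width $\sqrt{\log T}$ remains in high dimension, and the low-dimensional case is open. We also leave open randomized algorithms, other decision sets, and the best dependence on $n$ and $B$.

## Appendix A. Preliminary lemmas

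The first lemma is the rectangle property of communication protocols [18], applied to silence. Fix all functions before some block of iterations. An *input* gives each agent $i$ a number $s_i$ that determines its functions in the block. Call an input *silent* if nobody broadcasts during the block.

**Lemma 1.** *Suppose that, for each $i$, some silent input gives agent $i$ the number $s_i$. Then $(s_1,\dots,s_n)$ is silent, and each agent makes the same decisions in the block as on its corresponding silent input.*

*Proof.* As long as nobody has broadcast in the block, each agent has the same history as on its corresponding silent input. It therefore stays silent and makes the same decision. The claim follows by induction on the iteration. ∎

Next we record properties of $\pi$. Let $\Psi(u)=\frac34\|u\|^2-\frac18\|u\|^4$ for $\|u\|\le1$, and $\Psi(u)=\|u\|-\frac38$ otherwise. Then $\nabla\Psi=\pi$. Put $F(u,y)=\Psi(u)-\langle u,y\rangle$.

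**Lemma 2.** *The map $\pi$ takes values in $\mathbb X$ and is $\frac32$-Lipschitz. For $u,d\in\mathbb R^p$ and $y\in\mathbb X$,*
$$\|\pi(u+d)-\pi(u)-\pi'(u)d\|\le2\|d\|^2,\tag{5}$$
$$F(u-d,y)\le F(u,y)-\langle d,\pi(u)-y\rangle+\tfrac34\|d\|^2.\tag{6}$$
*Moreover, $F(\mathcal P_{\mathbb X}(u),y)\le F(u,y)$, and $-\frac38\le F\le\frac{13}8$ on $\mathbb X\times\mathbb X$.*

*Proof.* Let $s=\|u\|$. On $[0,1]$ we have $s(3-s^2)/2\le1$, so $\pi(u)\in\mathbb X$. The radial and tangential eigenvalues of the Jacobian $\pi'(u)$ are $\frac32(1-s^2)$ and $\frac12(3-s^2)$ for $s<1$, and $0$ and $1/s$ for $s>1$. They agree at $s=1$ and lie in $[0,\frac32]$. Hence $\pi$ is $C^1$ and $\frac32$-Lipschitz, which gives (6).

The second derivative of $\pi$ along a unit vector $e$ is
$$-u-2\langle u,e\rangle e\quad(s<1),\qquad s^{-3}\big((3\langle u,e\rangle^2s^{-2}-1)u-2\langle u,e\rangle e\big)\quad(s>1).$$
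Both expressions have norm at most $4$. Since a line meets the unit sphere at most twice, (5) follows.

For $s>1$, we have $F(u,y)-F(u/s,y)=(s-1)(1-\langle u/s,y\rangle)\ge0$. The range of $F$ follows from $s-\frac38\le\Psi(u)\le\frac58$ on $\mathbb X$. ∎

The remaining lemmas concern Algorithm 1. Let $u_{i,t}$ be the state from which $x_{i,t}$ is selected, and let $\bar u_t$ be its average over the agents. For a benchmark $(y_t)$, put
$$\omega_t=\frac1n\sum_i\partial f_{i,t}(x_{i,t}),\qquad \Delta_t=\langle\omega_t,\pi(\bar u_t)-y_t\rangle\in[-2,2].$$

**Lemma 3.** *We have*
$$\text{Net-Reg}\le\sum_t\Delta_t+8T\min\{L\delta^2,\delta\},\qquad \text{Net-CCV}\le n\Big(2TH\sum_ba_b^2\Big)^{1/2}+6n\delta T.$$

*Proof.* All states in block $b$, and also $w_b$, lie within $\delta$ of $z_b$. Their images under $\pi$ are therefore within $3\delta$ of each other. By Assumption 1,
$$f_{j,t}(x_{i,t})\le f_{j,t}(x_{j,t})+\langle\partial f_{j,t}(x_{j,t}),x_{i,t}-x_{j,t}\rangle+\min\{\tfrac92L\delta^2,6\delta\}.$$
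Convexity then gives
$$f_{j,t}(x_{i,t})-f_{j,t}(y_t)\le\langle\partial f_{j,t}(x_{j,t}),x_{i,t}-y_t\rangle+6\min\{L\delta^2,\delta\}.$$
The average of the inner product over $i,j$ is $\langle\omega_t,\frac1n\sum_ix_{i,t}-y_t\rangle$. Expanding $\pi$ at $\bar u_t$ by (5), the linear terms cancel, so
$$\Big\|\frac1n\sum_ix_{i,t}-\pi(\bar u_t)\Big\|\le\frac2n\sum_i\|u_{i,t}-\bar u_t\|^2\le\frac2n\sum_i\|u_{i,t}-z_b\|^2\le2\delta^2.$$
Since $L\ge1\ge\delta$, the first claim follows.

For $t\in\mathcal T_b$,
$$\|[g_t(x_{i,t})]_+\|\le\sum_jc_{j,t}(x_{i,t})\le\sum_j\big(c_{j,t}(x_{j,t})+\langle\partial c_{j,t}(x_{j,t}),\pi(w_b)-x_{j,t}\rangle+6\delta\big).$$
Thus $\text{Net-CCV}\le nH\sum_ba_b+6n\delta T$. The Cauchy–Schwarz inequality and $N\le2T/H$ give the second claim. ∎

An *epoch* is a maximal run of blocks $b,b+2,b+4,\dots$ with a common step-size.

**Lemma 4.** *Let an epoch have step-size $\alpha'$ and iteration set $I$. For every benchmark,*
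$$\alpha'\sum_{t\in I}\Delta_t+\frac13\sum_ba_b^2\le2+4P_T+\alpha'^2|I|,\tag{7}$$
*where $b$ ranges over the epoch. In particular,*
$$\sum_ba_b^2\le6+9\alpha'|I|.\tag{8}$$

*Proof.* In iteration $t$, the average state moves by $-\alpha'\omega_t$. By (6), this changes $F(\cdot,y_t)$ by at most $-\alpha'\Delta_t+\alpha'^2$.

Let $y$ be the last benchmark point of block $b$. Since $\|\nabla\ell_b\|\le1$ and $a_b\langle\nabla\ell_b,\pi(w_b)-y\rangle=a_b^2-a_b\ell_b(y)$, Lemma 2 gives
$$F(z_{b+2},y)\le F(w_b,y)-\tfrac13a_b^2+\tfrac23a_b\ell_b(y).$$
By convexity and $c_{i,t}(y_t)=0$, we have $\ell_b(x)\le\max_{t\in\mathcal T_b}\|x-y_t\|$ on $\mathbb X$. Hence $a_b\le2$, and $\ell_b(y)$ is at most the path-length within the block. The terms $\frac23a_b\ell_b(y)$ thus sum to at most $\frac43P_T$.

All states have norm at most $2$. Passing from each benchmark point of the epoch to the next therefore increases $F$ by at most $2P_T$ in total. The first and last states lie in $\mathbb X$, where $F$ has range $2$. Telescoping proves (7). For (8), take a constant benchmark and use $\Delta_t\ge-2$ and $\alpha'\le1$. ∎

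## Appendix B. Proof of Theorem 1

Let $J=1+\lfloor P/2\rfloor$, so that $(1+P)/3\le J\le1+P$. A benchmark with at most $J$ constant pieces has $P_T\le P$. All constraints below are scalar, and any further components are set to zero.

Let $S_l$ be a sum of $l$ independent uniform signs, and put $\phi_l(s)=\mathbb E|s+S_l|$. Hölder's inequality with $\mathbb ES_l^2=l$ and $\mathbb ES_l^4\le3l^2$ gives $\phi_l(0)\ge\sqrt l/2$.

**(i) Reduction to one claim.** The first term of (1) is classical [17]. Give all agents the loss $\sigma_tx^{(1)}$, with independent uniform signs $\sigma_t$, and inactive constraints. Split the horizon into $J$ intervals of length at least $T/(2J)$, and compare with the better of $\pm e_1$ on each. The expected network loss is zero, so
$$\mathcal R(P)\ge\tfrac J2\sqrt{T/(2J)}\ge\tfrac15\sqrt{T(1+P)}.$$
If $K>T/4$, then $T/\sqrt k<2\sqrt{T(1+P)}$ and we are done. Assume $K\le T/4$ from now on.

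**Claim.** *There is an absolute constant $c_1>0$ such that $\mathcal R(P)\ge c_1T\sqrt M/k$ for every integer $M\in[1,k]$ satisfying*
$$M^{3/2}\le Lk\qquad\text{or}\qquad V\le\frac T{200\sqrt M}.\tag{9}$$

Taking $M=\lfloor\min\{k,(Lk)^{2/3}\}\rfloor$ in the claim gives
$$\mathcal R(P)\ge\frac{c_1}2\min\Big\{\frac T{\sqrt k},\frac{L^{1/3}T}{k^{2/3}}\Big\}\ge\frac{c_1T}{2k}.$$
If $V\le T/200$, taking $M=\lfloor\min\{k,T^2/(200V)^2\}\rfloor$ gives
$$\mathcal R(P)\ge\frac{c_1}2\min\Big\{\frac T{\sqrt k},\frac{T^2}{200kV}\Big\}.$$
If $V>T/200$, this bound follows from the preceding one. Together these bounds prove the theorem, so it remains to prove the claim.

**(ii) The common construction.** Use $4K$ consecutive blocks of length $H=\lfloor T/(4K)\rfloor\ge T/(8K)$. Choose disjoint groups $I_1,I_2$ of $\lfloor n/2\rfloor$ agents each, and put $\nu=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. The input $(s,s')$ gives $s$ to the agents of $I_1$, $s'$ to those of $I_2$, and $0$ to the remaining agent, if there is one.

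We select inputs block by block, simulating the deterministic algorithm. Each block is either a *decoy* or *active*. Consecutive groups of $M$ active blocks form *phases*. We stop when $J$ phases are complete or all $4K$ blocks are used, and all later losses are zero. Since $JM\le K$ and at most $K$ blocks contain a broadcast,
$$\text{either $J$ phases are completed, or at least $2K$ decoy blocks are silent.}\tag{10}$$

Let $h(u)$ equal $0$ for $u\le0$, $Lu^2/2$ for $0\le u\le1/L$, and $u-1/(2L)$ for $u\ge1/L$. For $L=\infty$, let $h(u)=[u]_+$. This function is convex, nondecreasing, $1$-Lipschitz and $L$-smooth, and $h(u)\ge\frac12\min\{Lu^2,u\}$ for $u\ge0$. Since $M\le k$, the first alternative in (9) implies
$$h\Big(\frac s{\sqrt M}\Big)\ge\frac{s^2\sqrt M}{2k}\qquad(0<s\le1).\tag{11}$$

**(iii) Proof of the claim in case (a).** Put $\beta=10^{-5}$, $\lambda=2\nu\beta$ and $\varepsilon=1/(4\sqrt M)$. We first build a base instance with $g_{i,t}\equiv-1$ and $f_{i,t}(x)=\beta s_ix^{(1)}$. Let $\xi_{1,t}$ and $\xi_{2,t}$ be the means of $x_{i,t}^{(1)}$ over $I_1$ and $I_2$, and put $d_t=|\xi_{1,t}-\xi_{2,t}|$.

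The decoy inputs are $(1,-1)$ and $(-1,1)$. Both have global loss zero. If one of them causes a broadcast or gives $\sum d_t>\varepsilon H$ over the block, we select it. Otherwise the block is active, with input $(\sigma,\sigma)$ for a sign $\sigma$ chosen below. Its global loss is then $\lambda\sigma x^{(1)}$.

In an active block, Lemma 1 applies to all four sign inputs. The block sums of $\xi_{1,t}$ and $\xi_{2,t}$ are thus functions $X_1,X_2$ of the respective group's own sign. The network loss of the block is
$$\Lambda(\sigma)=\lambda\sigma\big(\nu X_1(\sigma)+\nu X_2(\sigma)+X_0\big),$$
where $X_0$ accounts for the remaining agent and does not depend on $\sigma$. Both decoys have $\sum d_t\le\varepsilon H$, so
$$\frac{\Lambda(1)+\Lambda(-1)}2=\frac{\lambda\nu}2\Big(\big[X_1(1)-X_2(-1)\big]-\big[X_1(-1)-X_2(1)\big]\Big)\ge-\lambda\varepsilon H.$$
Let $S$ be the sum of the earlier signs in the phase, and let $l$ be the number of active blocks it still needs, including the present one. We use the random-walk potential of [19]. Since $\phi_l(S)$ is the mean of $\phi_{l-1}(S\pm1)$, we can choose $\sigma$ with
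$$\Lambda(\sigma)+\lambda H\phi_{l-1}(S+\sigma)\ge\lambda H\phi_l(S)-\lambda\varepsilon H.\tag{12}$$

Take $y_t=\varsigma_te_1$, where $\varsigma_t\in\{\pm1\}$ has at most $J$ constant pieces and is opposite in sign to the final sum $S$ of each phase. The benchmark loss of a phase is $-\lambda H|S|$. Sum (12) and use $\phi_l(S)\le|S|+\phi_l(0)$. A phase that stops with $l$ active blocks missing then contributes regret at least
$$\lambda H\big(\phi_M(0)-\phi_l(0)-\varepsilon M\big).$$
For a complete phase this is at least $\lambda H\sqrt M/4$. For an incomplete phase it is at least $-\lambda H\sqrt M/4$, because $\phi_l(0)\le\phi_M(0)$ by Jensen's inequality.

If $J$ phases are completed, the regret is at least $J\lambda H\sqrt M/4\ge\beta T\sqrt M/(144k)$, as required.

Otherwise at most one phase is incomplete, so the base regret is at least $-\beta T\sqrt M/(16k)$. By (10), $\sum_td_t\ge2K\varepsilon H\ge\varepsilon T/4$. Choose a sign $\varsigma$ such that $I=\{t:\varsigma_t=\varsigma\}$ satisfies $\sum_{t\in I}d_t\ge\varepsilon T/8$. For $t\in I$ and every agent $j$, change the instance by setting
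$$g_{j,t}(x)=\varsigma\big(x_{j,t}^{(1)}-x^{(1)}\big)-\varepsilon/16$$
and adding $\frac12h(g_{j,t}(x))$ to $f_{j,t}(x)$. Here $x_{j,t}$ is the decision made on the base instance.

The point $\varsigma e_1$ satisfies every constraint, and Assumption 1 holds. The benchmark remains feasible and its loss is unchanged. Moreover, $g_{j,t}<0$ near $x_{j,t}$, so the gradient feedback at $x_{j,t}$ is unchanged. By induction, the algorithm makes exactly the same decisions as before.

For each $t\in I$, let $i$ range over the group with the smaller mean of $\varsigma x^{(1)}$, and $j$ over the other group. The mean of $g_{j,t}(x_{i,t})$ over these pairs is $d_t-\varepsilon/16$. These means sum to at least $\varepsilon T/16$ over $I$. Hence
$$V\ge\text{Net-CCV}\ge\frac{\nu\varepsilon T}{16}\ge\frac T{192\sqrt M}.$$
The second alternative in (9) therefore fails, so (11) holds. By Jensen's inequality, with the iterations outside $I$ counted as zeros, the added network loss is at least
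$$\frac{\nu^2}2\sum_{t\in I}h(d_t-\varepsilon/16)\ge\frac T{18}\,h\Big(\frac1{64\sqrt M}\Big)\ge\frac{T\sqrt M}{147456\,k}.$$
Since $\beta/16<1/147456$, the claim follows.

**(iv) Proof of the claim in case (b).** Now put $\varepsilon=1/\sqrt M$ and $Q=[-\varepsilon,\varepsilon]^M\times\mathbb R^{p-M}$. Every agent has the constraint $g(x)=\operatorname{dist}(x,Q)$ at every iteration. When the current phase has had $j-1$ active blocks, the losses are
$$f_{i,t}(x)=\tfrac12s_ix^{(j)}+\tfrac12h(g(x)).$$
For finite $L$, the gradient of $h\circ g$ is $\mathcal P_{\mathbb X}\big(L(x-\mathcal P_Q(x))\big)$, which is $L$-Lipschitz. The origin is feasible, so Assumption 1 holds.

Put $d_t=\frac1n\sum_ig(x_{i,t})$. The decoys are $(1,-1)$, $(-1,1)$ and $(0,0)$. If one of them causes a broadcast or gives $\sum d_t>\varepsilon H/4$ over the block, we select it. Otherwise the block is active, with input $(\sigma,0)$.

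By Lemma 1, the agents outside $I_1$ then act as on $(0,0)$. Choose $\sigma$ so that $\sigma\sum_t\sum_{i\notin I_1}x_{i,t}^{(j)}\ge0$ over the block. The agents of $I_1$ act as on $(\sigma,-\sigma)$. Since $|x^{(j)}|\le\varepsilon+g(x)$, the network loss of the block is at least
$$-\frac\nu2\Big(\nu\varepsilon H+\frac{\varepsilon H}4\Big)\ge-\frac38\nu\varepsilon H.$$

In each phase, let the $j$th coordinate of the benchmark be $-\varepsilon$ times the sign of the $j$th active block, and let unused coordinates be zero. This point lies in $Q\cap\mathbb X$. Its loss is $-\nu\varepsilon H/2$ in an active block and zero in a decoy. Thus an active block contributes regret at least $\varepsilon H/24$, and a decoy contributes at least $\frac12\sum h(d_t)\ge0$.

If $J$ phases are completed, the regret is at least $JM\varepsilon H/24\ge T\sqrt M/(576k)$. Otherwise, by (10), the sum of $d_t$ over the decoys is at least $\varepsilon T/16$. Then $V\ge T/(16\sqrt M)$, so (11) holds. By Jensen's inequality, the regret is at least $\frac T2h(\varepsilon/16)\ge T\sqrt M/(1024k)$. ∎

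## Appendix C. Proof of Theorem 2

Let $J$ be as in Appendix B. Cover the horizon by at most $20K$ blocks of length $H=\max\{1,\lfloor T/(10K)\rfloor\}$, the last possibly shorter. Group them into at most $J$ phases of $M=\lceil20K/J\rceil\le61k$ consecutive blocks. Note that $p\ge M+1$.

All losses equal $-x^{(p)}$, and agents $2,\dots,n$ have zero constraints. In the $j$th block of a phase, let
$$g_{1,t}(x)=\tfrac12\big(\mu x^{(p)}-\sigma x^{(j)}\big),\qquad\mu=\frac3{4\sqrt M},\quad\sigma\in\{\pm1\}.$$
The origin is feasible, so Assumption 1 holds.

Call a block *blind* if the decisions of agents $2,\dots,n$ in it do not depend on $\sigma$. In a blind block, choose $\sigma$ so that $\sigma\sum_t\sum_{i\ge2}x_{i,t}^{(j)}\le0$. Any other block has more than one iteration and contains a broadcast for some $\sigma$, and we choose that sign. Blocks that are not blind therefore cover at most $T/10$ iterations.

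Let $Z=\frac1n\sum_t\sum_{i\ge2}x_{i,t}^{(p)}$, with $t$ ranging over the blind blocks. The choice of signs gives $V\ge\mu Z/2$. The network loss is at least $-T/n-T/10-Z$.

In each phase, take $y^{(p)}=4/5$ and $y^{(j)}=3\sigma/(5\sqrt M)$, where $\sigma$ is the sign of the $j$th block. Set the other coordinates to zero. This is a benchmark with $P_T\le P$ and loss $-4T/5$. Hence
$$\mathcal R(P)\ge\frac T5-\frac{2V}\mu\ge\frac T5-\frac83V\sqrt{61k}\ge\frac T5-21V\sqrt k.\qquad∎$$

## Appendix D. Proofs of Theorem 3 and Corollaries 1 and 2

**(i) Theorem 3.** There are at most $T/H$ relays, which gives the number of broadcasts.

If $A=\infty$, each parity has at most one epoch. Then (7) and Lemma 3 give (2). By (8), $\sum_ba_b^2\le12+9\alpha T$, and Lemma 3 with $\delta\le\sqrt\delta$ gives (4).

Let $A=36(1+P)$ and $P_T\le P$. Number the epochs of one parity $e=0,\dots,E$, so that epoch $e$ has step-size $2^{-e}\alpha$. Each epoch with $e<E$ has $\sum a_b^2\ge A$. By (7), the iteration set $I$ of epoch $e$ satisfies
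$$\sum_{t\in I}\Delta_t\le\alpha|I|+\frac{2^e(1+P)}\alpha\cdot\begin{cases}-8,&e<E,\\4,&e=E.\end{cases}$$
If $E\ge1$, the last terms for $e=E-1$ and $e=E$ cancel. Summing over both parities gives $\sum_t\Delta_t\le8(1+P)/\alpha+\alpha T$, and (2) follows from Lemma 3.

For $e<E$, (8) gives $36\le6+9\cdot2^{-e}T$, so $2^{e+1}\le T$. Each parity thus has at most $\log_2(2T)$ epochs. Since $a_b\le2$, each epoch has $\sum a_b^2\le A+4\le40(1+P)$. Lemma 3 now gives (3). ∎

**(ii) Corollary 1.** The lower bound is Theorem 1. If $K<nD$, let all agents select the origin without broadcasting. The regret is at most $T\le nD\rho$, and the violation is at most $\sqrt nT\le V$ when $C$ is large.

Otherwise, run Algorithm 1 with $H=\lceil nDT/K\rceil\le2nDT/K$, $A=36(1+P)$, and
$$\varepsilon=\max\big\{k^{-1/2},\ \min\{V/T,(Lk)^{-1/3}\}\big\},\qquad\alpha=\min\Big\{\frac\varepsilon{12nH},\sqrt{\frac{1+P}T}\Big\}.$$
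There are at most $K$ broadcasts. For large $C$ we have $\varepsilon\le\min\{1,V/T\}$, and both terms of (3) are at most $V/2$.

Either $\varepsilon=k^{-1/2}$ or $L\varepsilon^3\le1/k$, so $\min\{L\varepsilon^2,\varepsilon\}\le1/(k\varepsilon)$. Hence (2) is $\mathcal O\big(\sqrt{T(1+P)}+T/(k\varepsilon)\big)$. This is $\mathcal O(\rho)$, because
$$\frac T{k\varepsilon}=\min\Big\{\frac T{\sqrt k},\ \max\Big\{\frac{T^2}{kV},\frac{L^{1/3}T}{k^{2/3}}\Big\}\Big\}.\qquad∎$$

**(iii) Corollary 2.** All the stated exponents are at most $1$, so for necessity we may assume $1\le K\le T$.

In the static case, Theorem 1 with $P=0$ gives $K=\Omega(T^\kappa)$, since $\kappa\le2-2r$. Conversely, take $K=\lceil T^\kappa\rceil$ and $V=T^v$. Corollary 1 applies for large $T$ because $\kappa>2-2v$, and $\rho=\mathcal O(T^r)$.

In the dynamic case, the static lower bound still applies. Choose $1+P$ to be a small multiple of $T^{1-r}$, so that the guaranteed regret is at most $T/10$. Since $\kappa>1-r$, we have $K\ge1+P$ for large $T$. Also $62k=\mathcal O(T^r)$ is at most $p$. Theorem 2 gives $V\sqrt k\ge T/210$, that is, $K=\Omega(T^{3-r-2v})$.

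For sufficiency, put $\kappa'=\max\{\kappa,3-r-2v\}$. Take $H=\lceil DT^{1-\kappa'}\rceil$, $\alpha=T^{-r}$ and $A=\infty$. There are at most $nT^{\kappa'}$ broadcasts, and $\delta=\mathcal O(T^{1-r-\kappa'})$ tends to zero. The definition of $\kappa'$ gives $T\min\{L\delta^2,\delta\}=\mathcal O(T^r)$ and $\sqrt{TH}\le T\sqrt\delta=\mathcal O(T^v)$. The guarantees follow from (2) and (4). ∎

## Appendix E. Proof of Theorem 4

We use three facts from [21, Section 5]. Marginals of log-concave densities are log-concave. A one-dimensional log-concave distribution has mass at least $1/e$ on each side of its mean. If its variance is $1$, its density is at most $1$.

Let a log-concave density on $\mathbb X$ have mean $z$ and covariance $W$, and suppose $\|W^{-1/2}(x-z)\|\le1/10$. By these facts, every closed half-space containing $x$ has mass at least $1/e-1/10>1/4$. Hence $x$ is interior to $\mathbb X$. Taking the half-space defined by a subgradient at $x$ gives
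$$\psi(x)\le4\,\mathbb E\psi\quad\text{for every nonnegative convex }\psi\text{ on }\mathbb X.\tag{13}$$

**(i) The algorithm.** Let $H=\max\{D,\lceil\sqrt T\rceil\}$, $\alpha=1/(320H)$ and $\Gamma=p\log T+2$. Use blocks, parities and relays as in Algorithm 1, but let a report contain all the agent's functions from the block. There are at most $nD\sqrt T$ broadcasts. Put
$$\Phi_b=\sum_{t\in\mathcal T_b}f_t,\qquad C_b=\frac1{\sqrt n}\sum_{t\in\mathcal T_b}\|[g_t]_+\|\in[0,2H].$$

Each parity is divided into epochs, the first with step-size $\alpha'=\alpha$. In block $b$, consider the density on $\mathbb X$ proportional to $\exp\big(-\sum(\alpha'\Phi_{b'}+\alpha C_{b'})\big)$, where $b'$ ranges over the earlier blocks of the epoch. This is a continuous exponential weighting as in [20], and it is log-concave. Write $\mathbb E$ for its expectation, $z$ for its mean, and $W$ for its covariance, which has norm at most $1$. Agent $i$ selects
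$$x_{i,t}=z-4\alpha'W\sum_{s\in\mathcal T_b,\ s<t}\partial f_{i,s}(z).$$
The epoch ends once its sum of $\frac\alpha2\mathbb EC_b$ reaches $3\Gamma$. The next epoch starts from the uniform density with half the step-size.

**(ii) One block.** We have $\|W^{-1/2}(x_{i,t}-z)\|\le4\alpha H=1/80$. Hence $x_{i,t}\in\mathbb X$, and by (13) the block contributes at most $4\sqrt n\,\mathbb EC_b$ to Net-CCV.

Put $\omega_t=\frac1n\sum_i\partial f_{i,t}(z)$ and
$$\psi_t(x)=f_t(x)-f_t(z)-\langle\omega_t,x-z\rangle\in[0,4].$$
Let $G$ and $\psi$ be the sums of $\omega_t$ and $\psi_t$ over the block. Since $\psi_t(z)=0$, convexity and (13) give
$$\psi_t(x_{i,t})\le\tfrac18\psi_t\big(z+8(x_{i,t}-z)\big)\le\tfrac12\mathbb E\psi_t.$$
Also $2\sum_{s<t}\omega_t^\top W\omega_s\ge G^\top WG-|\mathcal T_b|$. The network loss $\Lambda_b$ of the block therefore satisfies
$$\Lambda_b\le\Phi_b(z)-2\alpha'G^\top WG+2\alpha'|\mathcal T_b|+\tfrac12\mathbb E\psi.\tag{14}$$

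Let $U=\alpha'\psi+\alpha C_b\in[0,6\alpha H]$ and $Y=\alpha'\langle G,x-z\rangle+U\ge-1$. Then $\mathbb EY=\mathbb EU$ and $\mathbb EY^2\le2\alpha'^2G^\top WG+\frac12\mathbb EU$. Since $e^{-Y}\le1-Y+Y^2$,
$$\log\mathbb Ee^{-\alpha'\Phi_b-\alpha C_b}\le-\alpha'\Phi_b(z)+2\alpha'^2G^\top WG-\tfrac12\mathbb EU.$$
Combining this with (14), the terms in $G$ and $\psi$ cancel:
$$\alpha'\Lambda_b+\tfrac\alpha2\mathbb EC_b\le-\log\mathbb Ee^{-\alpha'\Phi_b-\alpha C_b}+2\alpha'^2|\mathcal T_b|.\tag{15}$$

**(iii) Summation.** Over an epoch, the logarithmic terms in (15) telescope to minus the logarithm of the uniform average of $\exp\big(-\sum(\alpha'\Phi_b+\alpha C_b)\big)$. Let $y$ satisfy all constraints, so that $C_b(y)=0$. The set $(1-1/T)y+\mathbb X/T$ has volume fraction $T^{-p}$. On it, the exponent differs from its value at $y$ by at most $4\alpha\le1$. Since $2\alpha^2T\le1$,
$$\alpha'\cdot(\text{regret of the epoch against }y)+\frac\alpha2\sum_b\mathbb EC_b\le\Gamma.$$

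Every epoch except the last thus has regret at most $-2\Gamma/\alpha'$, and the last has regret at most $\Gamma/\alpha'$, with its own value of $\alpha'$. As in Appendix D, each parity has total regret at most $\Gamma/\alpha$. Hence $\mathcal R(0)\le640H\Gamma$.

The regret of an epoch is at least $-2T$, so every epoch except the last has $\alpha'\ge\Gamma/T\ge2/T$. Each parity therefore has at most $\log_2(2T)$ epochs. In each of them, $\frac\alpha2\sum\mathbb EC_b\le3\Gamma+\alpha H\le4\Gamma$. It follows that $\text{Net-CCV}\le64\sqrt n\,\Gamma\log_2(2T)/\alpha$, which has the stated order. ∎

## References

[1] K. Zhang, X. Yi, Y. Li, M. Cao, T. Chai, T. Yang, Distributed online constrained convex optimization with event-triggered communication, arXiv:2311.01957.

[2] X. Yi, X. Li, T. Yang, L. Xie, T. Chai, K. H. Johansson, Regret and cumulative constraint violation analysis for distributed online constrained convex optimization, IEEE Trans. Autom. Control 68 (2023).

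[3] X. Cao, T. Başar, Decentralized online convex optimization with event-triggered communications, IEEE Trans. Signal Process. 69 (2021).

[4] A. Sinha, R. Vaze, Optimal algorithms for online convex optimization with adversarial constraints, NeurIPS, 2024.

[5] S. Supantha, A. Sinha, Universal dynamic regret and constraint violation bounds for constrained online convex optimization, arXiv:2510.01867.

[6] Z. Pan, H. Lei, F. Zuo, Z. Bian, T. Li, Distributed online convex optimization with nonseparable costs and constraints, arXiv:2602.10452.

[7] Z. Pan, T. Li, Y. Guo, G. Chen, KKT-perturbation-aware communication for fully distributed online convex optimization with nonseparable coupling, arXiv:2611.11827.

[8] Y. Wan, G. Wang, W.-W. Tu, L. Zhang, Projection-free distributed online learning with sublinear communication complexity, J. Mach. Learn. Res. 23 (2022).

[9] L. Chen, Q. Yu, H. Lawrence, A. Karbasi, Minimax regret of switching-constrained online convex optimization: No phase transition, NeurIPS, 2020.

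[10] U. Sherman, T. Koren, Lazy OCO: Online convex optimization on a switching budget, arXiv:2102.03803.

[11] S. Yang, W. Yang, W. Jiang, L. Zhang, Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds, arXiv:2601.04907.

[12] K. K. Patel, L. Wang, A. Saha, N. Srebro, Federated online and bandit convex optimization, ICML, 2023.

[13] B. Woodworth, K. K. Patel, N. Srebro, Minibatch vs local SGD for heterogeneous distributed learning, NeurIPS, 2020.

[14] H. Yuan, M. Zaheer, S. Reddi, Federated composite optimization, ICML, 2021.

[15] S. Hutchinson, M. Alizadeh, Constrained online convex optimization with Polyak feasibility steps, ICML, 2025.

[16] M. J. Weinberger, E. Ordentlich, On delayed prediction of individual sequences, IEEE Trans. Inf. Theory 48 (2002).

[17] L. Zhang, S. Lu, Z.-H. Zhou, Adaptive online learning in dynamic environments, NeurIPS, 2018.

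[18] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, 1997.

[19] T. M. Cover, Behavior of sequential predictors of binary sequences, Fourth Prague Conference on Information Theory, 1965.

[20] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007).

[21] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms 30 (2007).
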